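# ON THE MINIMAX ERROR IN ESTIMATING HIGH-DIMENSIONAL DISCRETE DENSITIES FROM NOISY MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An arbitrary probability density on $\mathbb Z^d$ is to be estimated in the supremum norm from $n$ measurements whose coordinates carry independent additive noise of a known law. For every noise that leaves the density identifiable and for which a certain chi-square distance $\chi$ is finite, the minimax error is shown to converge when $d\to\infty$ and $\chi(\log n)^3/d$ has a finite positive limit. The limiting curve is the same for all such noises. If the noise also has a bounded convolution inverse, the number of measurements needed for accuracy $\varepsilon$ is $\exp[(\kappa+o(1))(d/\chi)^{1/3}\log^{2/3}(1/\varepsilon)]$ as $\varepsilon\to0$ with $\log(1/\varepsilon)=o(d)$. The absolute constant $\kappa$ comes from an obstacle problem and lies between 3.66 and 3.85. Poisson, geometric and Gaussian noise are covered. The results also hold for addition modulo $m$, and thus give the exact exponent for noisy population recovery in these ranges.

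## I. INTRODUCTION

Discrete data often arrive in long blocks. A word of $d$ symbols is drawn from an unknown source, every symbol is disturbed separately, and the frequencies of the words are wanted. For $d=1$, Devroye and Wise [1] apply a convolution inverse $\{\xi_y\}$ of the noise to the empirical density. They bound the uniform error, for all sources at once, in terms of $C=\sum|\xi_y|$. In $d$ dimensions the corresponding constant is $C^d$. Our purpose is to find how well the best method can do when $d$ is large.

Let the alphabet $G$ be either $\mathbb Z$, with a real valued noise, or $\mathbb Z/m\mathbb Z$, with a $G$-valued noise. We observe $n$ independent copies of $Y=X+Z$. Here $X$ has an unknown density $f$ on $G^d$, and $Z$ is independent of $X$ and has independent coordinates with a fixed known law $g$. Let $\varepsilon^*(n,d)$ be the infimum of those $\varepsilon$ for which some estimate $f_n$, not necessarily a density, satisfies

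$$P\Big\{\sup_x|f_n(x)-f(x)|>\varepsilon\Big\}\le\tfrac14\quad\text{for all }f.$$

Let $n^*(d,\varepsilon)$ be the least $n$ with $\varepsilon^*(n,d)\le\varepsilon$.

For a bounded Borel function $u$, put $Wu(x)=\int u(x+y)\,g(dy)$, $x\in G$. Two conditions will be used.

**(A)** If $\nu$ is absolutely summable on $G$ and $\nu*g=0$, then $\nu=0$.

**(B)** There is a bounded $u$ with $Wu(0)=1$ and $Wu(x)=0$ for $x\ne0$.

Condition (A) is identifiability, and (B) implies it. For integer noise, (B) is the condition $\sup|\xi_y|<\infty$ of [1], with $u(y)=\xi_{-y}$. The noise enters our results only through

$$\chi=\inf\big\{\chi^2(\pi*g\,\|\,g):\ \pi\text{ a probability density on }G\setminus\{0\}\big\},$$

where $\chi^2(h\|g)=\int(dh/dg-1)^2dg$, taken to be infinite unless $h\ll g$.

We show that there are an absolute constant $\beta$ and a decreasing function $M$ such that, under (A) and $\chi<\infty$,

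$$\varepsilon^*(n,d)\to M(t_0)\quad\text{when }d\to\infty\text{ and }\ t:=\frac\beta4\sqrt{\frac{\chi\log^3n}{d}}\to t_0\in(0,\infty).\tag{1}$$

If (B) holds as well, then $\log\varepsilon^*(n,d)\sim-t$ when $t\to\infty$ and $\log n=o(d)$. Both $\beta$ and $M$ are defined by extremal problems that do not involve the noise. We have no closed form for either, but $0.53<\beta<0.57$ and $\log M(t)\sim-t$. When (A) holds and $\chi=\infty$, we show only that $\log n^*(d,\varepsilon)=o(d^{1/3})$ for fixed $\varepsilon$.

The case $G=\mathbb Z/2\mathbb Z$ is known as noisy population recovery [2], [3]. The closest earlier results are those of De, O'Donnell and Servedio [4] and of Polyanskiy, Suresh and Wu [5]. They show in that case that $\log n^*$ is of order $d^{1/3}\log^{2/3}(1/\varepsilon)$, which determines $n^*$ up to an unspecified power. Like Moitra and Saks [6], they work with the generating function of the Hamming weight, and we take this idea from them. Polyanskiy and Wu [7] show in general that two-point chi-square bounds give the risk for a linear functional up to a constant factor. This motivates our lower bound, although their theorem is not used.

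The upper bounds in [4] and [5] rest on an inequality of Borwein and Erdélyi [8] for a short arc of the unit circle. To reach the exact answer we use the values of the generating function inside the disc, each weighted by its statistical accuracy. This is the source of the obstacle problem. The lower bound shows that the same weights describe everything that the measurements reveal.

## II. PROPERTIES OF TWO EXTREMAL PROBLEMS

Let $H=\{v:\operatorname{Re}v>0\}$, and let $V$ be the least superharmonic function on $H$ with

$$V(v)\ge(1-|v|^2)_+ .$$

By standard potential theory [9], $V$ exists and is harmonic for $|v|>1$. There it is at most the harmonic measure of the unit semicircle, so it vanishes at infinity and on the imaginary axis outside $[-i,i]$. Its Riesz–Herglotz representation is therefore

$$V(v)=\int K(v,\zeta)\,\mu(d\zeta),\qquad K(v,\zeta)=\frac1{2\operatorname{Re}\zeta}\log\left|\frac{v+\bar\zeta}{v-\zeta}\right| .$$

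Here $K(v,\zeta)=\operatorname{Re}(v-\zeta)^{-1}$ if $\operatorname{Re}\zeta=0$, and $\mu$ is a finite positive measure on $\{\operatorname{Re}\zeta\ge0,\ |\zeta|\le1\}$. We define $\beta$ to be the mass of $\mu$. Thus

$$T\,V(Tv)\to\beta\operatorname{Re}(1/v)\quad\text{as }T\to\infty,\tag{2}$$

locally uniformly on $H$. For $0<\eta<1/4$, put $\Omega_\eta=\{\operatorname{Re}v\ge\eta,\ |v|\le1\}$.

**Lemma 1:** For every $\beta'>\beta$ there are a real rational function $\Phi$ and numbers $k,\alpha>0$ with $\alpha\le k\beta'$ such that $\Phi(v)=1-\alpha/v+O(v^{-2})$ at infinity and

$$|\Phi(v)|\le\exp[-k(1-|v|^2)_+],\qquad\operatorname{Re}v\ge0.$$

Proof: The measure $\mu$ is a weak limit of measures of the form $\mu'=k^{-1}\sum_i2\operatorname{Re}\zeta_i\,\delta_{\zeta_i}$, with finitely many points $\zeta_i\in H$, $|\zeta_i|\le2$, repetitions allowed. The kernel $K$ is nonnegative and lower semicontinuous on $\Omega_\eta\times\overline H$. Hence, if $\mu_j\to\mu$ weakly and $v_j\to v$ in $\Omega_\eta$, then

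$$\liminf\int K(v_j,\zeta)\,\mu_j(d\zeta)\ge V(v)\ge1-|v|^2.$$

By compactness, some $\mu'$ of mass at most $\beta+\eta$ has potential at least $1-\eta-|v|^2$ on $\Omega_\eta$. We may average $\mu'$ with its reflection in the real axis.

The potential of $\mu'$ is $-k^{-1}\log|B|$, where $B(v)=\prod_i(v-\zeta_i)/(v+\bar\zeta_i)$. Therefore

$$|B(v+\eta)|\le\exp[-k(1-4\eta-|v|^2)_+],\qquad\operatorname{Re}v\ge0.$$

Put $r=(1-4\eta)^{1/2}$ and $\Phi(v)=B(rv+\eta)$. The required bound holds with $kr^2$ in place of $k$, and $\alpha\le k(\beta+\eta)/r$. Choose $\eta$ so that $(\beta+\eta)/r^3\le\beta'$. Q.E.D.

The second problem concerns the Banach algebra of real power series $Q(z)=\sum_{j\ge0}q_jz^j$ with $\|Q\|=\sum|q_j|<\infty$. For $t>0$ let

$$S_t(z)=\exp\Big[-t\,\frac{1+z}{1-z}\Big],\qquad M(t)=\max\big\{Q(0):\ \|Q\|\le1,\ |Q(z)|\le|S_t(z)|\text{ for }|z|<1\big\}.$$

Three elementary facts will be needed.

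(i) If $|Q'|\le c$ in the disc, then $\sum j^2q_j^2\le c^2$. Hence $\|Q\|\le|Q(0)|+2c$. Also, a sequence with uniformly bounded derivatives that converges pointwise in the disc converges in norm.

(ii) Every sequence in the unit ball has a subsequence that converges pointwise in the disc to a member of the unit ball. In particular, the maximum above is attained.

(iii) If $Q/S_t$ is bounded, then $|Q|\le\|Q\|\,|S_t|$. This is the maximum principle, since $|S_t|=1$ on the unit circle except at $z=1$.

**Lemma 2:** $M$ is a continuous, strictly decreasing map of $(0,\infty)$ onto $(0,1/2)$, and

$$e^{-t}/(9+4t)\le M(t)\le e^{-t}.\tag{3}$$

Proof: The upper bound is $S_t(0)$. The derivative of $(1-z)^2S_t$ is at most $4+2t$ in modulus, so (i) and (iii) give the lower bound.

Every admissible $Q$ has $Q(1)=0$, so $M\le1/2$. As $t\to0$, the function $(1-z)^2S_t/(1+r-z)$ tends in norm to $(1-z)^2/(1+r-z)$, by (i). This limit has norm at most $2+2r$ and equals $1/(1+r)$ at zero. Since $r>0$ is arbitrary, $M(0+)=1/2$.

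Clearly $M$ is nonincreasing, and (ii) gives left continuity. Let $Q$ be extremal for $t$, and let $0<p<1$. Then $Q(1-p+pz)$ is admissible for $t/p$. So $M(t/p)\ge Q(1-p)$, and right continuity follows.

Finally, let $\varphi(z)=(1-p)z/(1-pz)$, so that

$$\frac{1+\varphi}{1-\varphi}=(1-p)\frac{1+z}{1-z}+p .$$

Some $q_j$ with $j\ge1$ is negative, since $Q(1)=0<Q(0)$. Another is positive, for otherwise $Q(x)\ge Q(0)(1-x)$ on $(0,1)$, contrary to $|Q|\le|S_t|$. For $j\ge1$ the series $\varphi^j$ has norm one and has positive coefficients from index $j$ on. Thus there is cancellation in $\sum q_j\varphi^j$, and $\|Q\circ\varphi\|<1$. By (iii), $M((1-p)t)\ge Q(0)/\|Q\circ\varphi\|>M(t)$. Q.E.D.

The next two lemmas link the two problems. For $a>0$, the map $z_a(v)=(2-av)/(2+av)$ takes $H$ onto the disc, and $(1+z_a)/(1-z_a)=2/(av)$. With $dA$ denoting area, define

$$J(Q)=\int_{\Omega_\eta}|Q(z_a(v))|^2e^{N(1-|v|^2)}\,dA(v),\qquad\omega(a,N)=\sup\{|Q(0)|:\ \|Q\|\le1,\ J(Q)\le20\}.$$

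**Lemma 3:** Fix $\eta$, let $a\to0$ and $N\to\infty$, and put $t'=(1-4\eta)^3\beta Na/4$. Then $\omega(a,N)\le\exp[-(1+o(1))t']$. If $t'\to t_0\in(0,\infty)$, then $\limsup\omega(a,N)\le M(t_0)$.

Proof: Put $r=1-4\eta$, and let $Q\ne0$ satisfy the two constraints. If $v\in H$ and $|v|\le r$, the disc of radius $\eta$ about $v+2\eta$ lies in $\Omega_\eta$. Its points $v'$ satisfy $1-|v'|^2\ge r^2-|v|^2+\eta$. The mean value inequality gives

$$|Q(z_a(v+2\eta))|^2\le\frac{20}{\pi\eta^2}\,e^{-N\eta}\,e^{-N(r^2-|v|^2)}\le e^{-N(r^2-|v|^2)}$$

for large $N$. Also $|Q|\le1$ in the disc. Hence $-\frac2{Nr^2}\log|Q(z_a(rv+2\eta))|$ is a superharmonic majorant of $(1-|v|^2)_+$, and so it is at least $V(v)$.

For each fixed $z$ in the disc, (2) now gives

$$\log|Q(z)|\le-\frac{Nr^2}2\,V\Big(\frac{2}{ra}\,\frac{1-z}{1+z}-\frac{2\eta}r\Big)=-(1+o(1))\,t'\operatorname{Re}\frac{1+z}{1-z},$$

uniformly in $Q$. The first assertion is the case $z=0$. The second follows from (ii). Q.E.D.

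**Lemma 4:** Let $t>0$, $0<\varepsilon_0<M(t)$ and $\beta'>\beta$. There are constants $c$ and $\rho<1$ with the following property. For all small $a$ and all $0<\delta\le a$ there is a real rational function $F$ with

$$|F(w)|\le c\,e^{|w|}\exp\Big[-\frac{2t}{\beta'a}\big(1-|w/a|^2\big)_+\Big],\qquad\operatorname{Re}w\ge0,\tag{4}$$

such that $Q(z)=F(\delta+1-z)$ satisfies $\|Q\|\le\rho$, $Q(0)>\varepsilon_0$ and $Q(1)=0$.

Proof: Write $w=1-z$, so that $S_t=e^te^{-2t/w}$. Norms always refer to expansions in $z$. We first find a real polynomial $R(w)$, divisible by $w^2$, with

$$\|R(w)e^{-2t/w}\|<1,\qquad R(1)e^{-2t}>\varepsilon_0.\tag{5}$$

This is close to the known description of the primary ideals of the algebra [10], but a direct argument is short.

Let $Q_0$ be extremal for $t$, and let $Q_1=Q_0(1-pw)$ with $0<p<1$. Then $\|Q_1\|\le1$, and the constant term $Q_0(1-p)$ exceeds $\varepsilon_0$ for $p$ near one. The function $R_1=Q_1e^{2t/w}$ is bounded by $e^t$ on the disc $|1-pw|<1$. A point with $|1-w|<1$ is at distance at least $(1-p)|w|^2/2$ from the boundary of that disc. By Cauchy's estimate, $w^2R_1$ has a bounded derivative for $|z|<1$, so its norm is finite.

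For $r>0$ we have $\|w/(w+r)\|\le2$ and $\|w^2/(w+r)-w\|\le2r$. Polynomials divisible by $w$ are dense among the series that vanish at $z=1$. Consequently

$$\frac{w^2R_1}{(w+r)^4}\cdot w^2e^{-2t/w}=Q_1\Big(\frac w{w+r}\Big)^4\to Q_1\quad\text{in norm as }r\to0.$$

Both factors on the left have finite norm. Fix a small $r$, replace the first factor by a long partial sum of its series in $z$, and multiply by a constant slightly less than one. This gives (5).

Now take $\Phi,k,\alpha$ from Lemma 1, and set

$$F(w)=R(w-\delta)\,\Phi(w/a)^j,\qquad j=\lceil2t/(\alpha a)\rceil .$$

Then (4) holds because $kj\ge2t/(\beta'a)$. We have $Q(z)=R(w)\Phi((w+\delta)/a)^j$, so $Q(1)=0$, and $Q\to R(w)e^{-2t/w}$ pointwise in the disc as $a\to0$.

On $\overline H$ we have $|\Phi|\le1$ and $\Phi'(v)=O(|v|^{-2})$. The derivative of $\Phi((w+\delta)/a)^j$ is therefore $O(ja/|w|^2)=O(|w|^{-2})$. Since $w^2$ divides $R$, the derivatives $Q'$ are uniformly bounded. By (i) the convergence holds in norm, and (5) completes the proof. Q.E.D.

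## III. ESTIMATION UNDER COORDINATEWISE ADDITIVE NOISE

We begin with the construction of the estimate. The first step gives each nonzero symbol a random integer weight, chosen so that the total weight of a word is as easy to measure as possible.

**Lemma 5:** Assume (A). Then $\chi>0$, and the infimum defining $\chi$ is attained. Let $0<\chi'<\chi$ and $0<\gamma\le1/2$. There are an integer $L\ge2$ and bounded functions $u_0,u_1,u_L$ with sum one such that

$$Wu_0,\,Wu_1,\,Wu_L\ge0,\qquad Wu_0(0)=1,\qquad Wu_0(x)\le\gamma\quad(x\ne0),$$

and such that $\psi=u_1+Lu_L$ satisfies $\int\psi^2dg<1/\chi'$ and $W\psi(x)\ge1$ for $x\ne0$. Under (B) we may take $\gamma=0$.

Proof: Let $G^*$ be the one-point compactification of $G$, or $G$ itself if $G$ is finite. Let $\mathcal U$ be the convex set of bounded Borel functions $\psi$ that are constant outside a bounded set and have $\int\psi\,dg=0$ and $\int\psi^2dg\le1$. For such $\psi$, the function $W\psi$ extends continuously to $G^*$.

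The probability measures $\pi$ on $G^*\setminus\{0\}$ form a compact convex set. The integral $\int W\psi\,d\pi$ is affine in each variable and continuous in $\pi$. By the minimax theorem [11],

$$\sup_{\psi\in\mathcal U}\ \min_{x\in G^*\setminus\{0\}}W\psi(x)=\min_\pi\ \sup_{\psi\in\mathcal U}\int W\psi\,d\pi .$$

If $\pi$ charges the point at infinity, the inner supremum is infinite, as is seen from centered multiples of the indicator of $\{|y|>T\}$ with $T\to\infty$. Otherwise it equals $\chi^2(\pi*g\|g)^{1/2}$, by the Cauchy–Schwarz inequality and truncation. So the common value is $\sqrt\chi$, and $\chi$ is attained. It is positive by (A). After rescaling we obtain a bounded $\psi$ with $W\psi(0)=0$, $W\psi(x)\ge1$ for $x\ne0$, and $\int\psi^2dg<1/\chi'$.

By (A) and the Hahn–Banach theorem, the functions $Wu$, with $u$ bounded and of bounded support, are dense in $c_0(G)$. Choose $u$ so that $Wu$ is uniformly within $\gamma/2$ of the indicator of $0$, and put $u_0=(u+\gamma/2)/(Wu(0)+\gamma/2)$. Under (B), take for $u_0$ the function given there. Then set

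$$u_L=(\psi-1+u_0)/(L-1),\qquad u_1=1-u_0-u_L .$$

We have $u_1+Lu_L=\psi$ and $Wu_1(0)=Wu_L(0)=0$. For $x\neq0$ we have $Wu_L(x)\ge0$, and also $Wu_1(x)\ge0$ if $L$ is large enough. Q.E.D.

Write $Y=(Y_1,\dots,Y_d)$, and define

$$U_z=u_0+zu_1+z^Lu_L,\qquad\Gamma(z)=E\prod_{i=1}^dU_z(Y_i)=E\prod_{i=1}^dWU_z(X_i).$$

By Lemma 5, $\Gamma$ is a probability generating function of degree at most $Ld$, and

$$f(0)\le\Gamma(0)\le f(0)+\gamma .$$

Let $\hat\Gamma(z)$ be the average of $\prod_iU_z(Y_i)$ over $\lceil e^N\rceil$ measurements, and put $a=(\chi'N/d)^{1/2}$. Consider all probability generating functions $\Gamma'$ of degree at most $Ld$ with

$$J(\Gamma'-\hat\Gamma)\le20.\tag{6}$$

Our estimate of $f(0)$ is the midpoint of the least and greatest values of $\Gamma'(0)$, or zero if no $\Gamma'$ qualifies. By translating the data and discarding coordinates, we estimate in the same way the probability that $X$ begins with any given string.

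**Lemma 6:** Fix $\eta$ and the functions of Lemma 5. If $a$ is small enough, then for every $d$ and $f$ each of these estimates has error at most $\omega(a,N)+\gamma$ with probability at least $0.9$.

Proof: Let $v\in\Omega_\eta$, $z=z_a(v)$ and $w=1-z$. Then $|w|\le a|v|$ and $\operatorname{Re}w\ge\eta a-O(a^2)$. Moreover $U_z=1-w\psi+O(|w|^2)$ uniformly. Since $WU_z(0)=1$,

$$E|U_z(Z_1)|^2=1+|w|^2\!\int\psi^2dg+O(|w|^3)\le\exp(N|v|^2/d)$$

for small $a$. For $x\ne0$ and small $a$,

$$E|U_z(x+Z_1)|^2=1-2W\psi(x)\operatorname{Re}w+O(a^2)\le1 .$$

Conditioning on $X$, we get $E|\prod_iU_z(Y_i)|^2\le e^{N|v|^2}$, and the same holds for fewer coordinates.

Thus $EJ(\Gamma-\hat\Gamma)$ is at most the area of $\Omega_\eta$, which is less than 2. By Markov's inequality, $\Gamma$ satisfies (6) with probability at least $0.9$. If $Q$ is half the difference of two solutions of (6), then $\|Q\|\le1$ and $J(Q)\le20$. So on that event the midpoint is within $\omega(a,N)$ of $\Gamma(0)$. Q.E.D.

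We pass from one point to all points by the prefix search of [2] (see also [5]). A screening step is added because the alphabet may be infinite.

**Lemma 7:** Suppose that, for every $f$, the probability of any given prefix can be estimated within $\varepsilon_1$, with probability at least $0.9$, from $n_0$ measurements. Let $0<s<1$. Then $\varepsilon^*(n,d)\le\varepsilon_1+s$ whenever $n\ge c(n_0+s^{-2})\log(2d/s)$, where $c$ depends only on $g$.

Proof: Choose a half-open unit interval $I$, or a point if $G$ is finite, with $g(I)=c_0>0$. The sets $x+I$, $x\in G$, are disjoint, and $P\{Y_i\in x+I\}\ge c_0P\{X_i=x\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [12], an empirical distribution function has uniform error above $\lambda$ with probability at most a constant times $e^{-2n\lambda^2}$. So, with probability at least $7/8$, the frequencies of all the events $\{Y_i\in x+I\}$ are within $c_0s/4$ of their probabilities.

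Call $x$ a candidate for position $i$ if its frequency is at least $c_0s/2$. On the event just described, the candidates include every $x$ with $P\{X_i=x\}\ge s$. They also lie in a nonrandom set $A_i$ of at most $4/(c_0s)$ symbols.

There are at most $4d/(c_0s^2)$ strings made of a prefix of probability at least $s$, possibly empty, followed by a symbol from the next $A_i$. Use medians of $O(\log(2d/s))$ independent estimates. By Hoeffding's inequality, with probability at least $7/8$, all these strings are then estimated within $\varepsilon_1$.

Put $\varepsilon=\varepsilon_1+s$. Starting from the empty string, extend each retained string by each candidate, and retain the extensions whose estimate is at least $\varepsilon$. On the two good events, induction shows that retained strings have probability at least $s$ and that every estimate consulted is accurate. A word that is not retained has probability at most $2\varepsilon$. Let $f_n$ equal the estimate on the retained words and $\varepsilon$ elsewhere. Q.E.D.

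We turn to the lower bound. The following lemma converts a function that is small on a half-disc into two sources that are hard to tell apart. Its proof uses a Cauchy formula with an exponential weight, of the kind studied by Berndtsson and Andersson [13].

**Lemma 8:** Assume (A) and $\chi<\infty$. Put $\tau=d/\chi$, $\delta=1/d$ and $N=\tau a^2$. Let $d\to\infty$ and $a\to0$ with $\log d=o(N)$. Let $F$ be a real rational function, depending on $d$, with

$$|F(w)|\le c^\ell e^{\ell|w|}\exp\Big[-\frac N2\big(1-|w/a|^2\big)_+\Big],\qquad\operatorname{Re}w\ge0,\tag{7}$$

where $c$ is fixed and $0\le\ell=o(N)$. Suppose that $Q(z)=F(\delta+1-z)$ satisfies $Q(1)=0$ and $\|Q\|\le\rho$, with $\rho<1$ fixed. Then there are densities $f_+,f_-$ on $G^d$ with

$$f_+(0)-f_-(0)=2Q(0),\qquad\chi^2\big(f_+*g^{\otimes d}\,\big\|\,f_-*g^{\otimes d}\big)\le e^{-N+o(N)} .$$

Proof: Let $\pi$ attain $\chi$, and write $d(\pi*g)/dg=1+\phi$. Then $\phi\ge-1$, $\int\phi\,dg=0$ and $\int\phi^2dg=\chi$.

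Throw $j$ balls independently and uniformly into $d$ cells. Give the occupied cells independent symbols with law $\pi$, and give the other cells the symbol $0$. Let $f^{(j)}$ be the density of the resulting word, and let $h^{(j)}$ be the density of the corresponding $Y$ with respect to $g^{\otimes d}$. Note that $f^{(j)}(0)$ is one for $j=0$ and zero otherwise.

A Poisson number of balls makes the cells independent. Therefore

$$h_\sigma(y):=\sum_{j\ge0}e^{-\sigma}\frac{\sigma^j}{j!}h^{(j)}(y)=\prod_{i=1}^d\big[1+p_\sigma\phi(y_i)\big],\qquad p_\sigma=1-e^{-\sigma/d},$$

for $\sigma\ge0$. For each $y$ the numbers $h^{(j)}(y)$ are bounded in $j$. So both sides are entire, and the identity holds for all complex $\sigma$.

We need two bounds on $h_\sigma$. If $|\sigma|\le\tau a$, then $|p_\sigma|\le e^{a/\chi}|\sigma|/d$, and so

$$\int|h_\sigma|^2dg^{\otimes d}=(1+\chi|p_\sigma|^2)^d\le\exp\big[|\sigma|^2/\tau+o(N)\big].\tag{8}$$

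If $s\ge0$ and $\sigma$ is purely imaginary, then $1+p_s\phi\ge e^{-s/d}$ and $|p_{s+\sigma}-p_s|\le e^{-s/d}|\sigma|/d$. Hence

$$\int\frac{|h_{s+\sigma}|^2}{h_s}\,dg^{\otimes d}=\Big(1+|p_{s+\sigma}-p_s|^2\int\frac{\phi^2\,dg}{1+p_s\phi}\Big)^d\le\exp\big[|\sigma|^2/\tau\big].\tag{9}$$

Let $\bar f$ be the mixture of the $f^{(j)}$ whose output density is

$$\bar h=\frac12+\frac12\int_0^\infty\delta e^{-\delta s}h_s\,ds,$$

and write $\|h\|_*^2=\int|h|^2/\bar h\ dg^{\otimes d}$. By (8), and by (9) with the Cauchy–Schwarz inequality in $s$,

$$\|h_\sigma\|_*\le e^{|\sigma|^2/(2\tau)+o(N)},\qquad\Big\|\int_0^\infty e^{(i\theta-\delta)s}h_{s+\sigma}\,ds\Big\|_*\le\frac{\sqrt2}\delta\,e^{|\sigma|^2/(2\tau)}.\tag{10}$$

The first bound holds for $|\sigma|\le\tau a$, and the second for imaginary $\sigma$ and real $\theta$.

We now express $\Delta=\sum q_jh^{(j)}$ through the functions in (10). Put

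$$b=b(w)=\tau\bar w\min(1,a/|w|).$$

This function is Lipschitz, $|\bar\partial b|\le\tau$, and $bw=|b||w|$. For $v\in H$, the function $w\mapsto F(w)e^{b(v-w)}$ equals $F(v)$ at $w=v$. It decays exponentially on $\overline H$, because $\tau a=N/a>\ell$. The Cauchy–Pompeiu formula gives

$$F(v)=\frac1{2\pi}\int_{\mathbb R}F(i\theta)\,e^{-|b||\theta|}\,\frac{e^{bv}}{v-i\theta}\,d\theta+\frac1\pi\int_HF(w)\,e^{-|b||w|}\,e^{bv}\,\bar\partial b\ dA(w),$$

where $b=b(i\theta)$ is purely imaginary in the first integral.

Substitute $(v-i\theta)^{-1}=\int_0^\infty e^{-s(v-i\theta)}ds$ and $v=\delta+1-z$. This writes $Q(z)$ as an integral of the Poisson generating functions $e^{-\sigma(1-z)}$, with $\sigma=s-b$ or $\sigma=-b$. Their coefficients have absolute sum $e^{|\sigma|-\operatorname{Re}\sigma}\le e^{2\tau a}$, so everything converges absolutely. Compare the coefficients of $z^j$, multiply by $h^{(j)}$ and sum. We obtain

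$$\Delta=\frac1{2\pi}\int_{\mathbb R}F(i\theta)e^{-|b||\theta|+\delta b}\int_0^\infty e^{(i\theta-\delta)s}h_{s-b}\,ds\,d\theta+\frac1\pi\int_HF(w)e^{-|b||w|+\delta b}\,h_{-b}\,\bar\partial b\ dA .$$

The factors $\tau$, $1/\delta$ and $|e^{\delta b}|$ are at most $e^{o(N)}$. By (10) and Minkowski's inequality, $\|\Delta\|_*$ is at most $e^{o(N)}$ times the sum of the integrals of

$$|F(w)|\exp\big[-|b||w|+|b|^2/(2\tau)\big]\tag{11}$$

over the imaginary axis and over $H$.

For $|w|\le a$, the exponential in (11) is $e^{-\tau|w|^2/2}$, and (7) shows that (11) is at most $e^{-N/2+o(N)}$. For $|w|>a$, (11) is at most

$$e^{-N/2+o(N)}\exp[-(\tau a-\ell)(|w|-a)].$$

Therefore $\|\Delta\|_*\le e^{-N/2+o(N)}$.

Finally, put

$$f_\pm=2\sum_j\max(\pm q_j,0)\,f^{(j)}+(1-\|Q\|)\bar f .$$

These are probability densities because $\sum q_j=0$, and $f_+(0)-f_-(0)=2q_0$. Their output densities differ by $2\Delta$, and both are at least $(1-\rho)\bar h$. The chi-square distance is thus at most $4\|\Delta\|_*^2/(1-\rho)$. Q.E.D.

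The two constructions match, and we arrive at the main result.

**Theorem 1:** Assume (A) and $\chi<\infty$. Let $d\to\infty$, let $n$ depend on $d$, and put $t=(\beta/4)(\chi\log^3n/d)^{1/2}$.

(a) If $t\to t_0\in(0,\infty)$, then $\varepsilon^*(n,d)\to M(t_0)$.

(b) If (B) holds, $t\to\infty$ and $\log n=o(d)$, then $\varepsilon^*(n,d)=\exp[-(1+o(1))t]$.

Proof: In both cases $\log n=o(d)$, $\log d=o(\log n)$ and $t=o(\log n)$. Fix $0<\eta<1/4$.

For the upper bounds take $N=(1-\eta)\log n$ and $\chi'=(1-\eta)\chi$. The number $t'$ of Lemma 3 is then $(1-4\eta)^3(1-\eta)^2t$. Take $\gamma=s=\eta$ in case (a), and $\gamma=0$, $s=e^{-t}$ in case (b). For large $d$, the condition of Lemma 7 holds with $n_0=\lceil e^N\rceil$. Lemmas 6 and 7 give

$$\varepsilon^*(n,d)\le\omega(a,N)+\gamma+s.$$

Apply Lemma 3 and let $\eta\to0$, using the continuity of $M$.

For the lower bounds take $N=(1+\eta)\log n$, $a=(\chi N/d)^{1/2}$ and $\beta'=(1+\eta)\beta$. Fix $t_1>0$ and $0<\varepsilon_0<M(t_1)$. Let $F$ and $Q$ be given by Lemma 4 for $t_1$, with $\delta=1/d$. The power $F^\ell$ satisfies (7) provided that

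$$\ell t_1\ge\beta'Na/4=(1+\eta)^{5/2}t .\tag{12}$$

Also $\|Q^\ell\|\le\rho$ and $Q^\ell(0)>\varepsilon_0^\ell$.

If $\ell=o(N)$, Lemma 8 yields two densities that differ by more than $2\varepsilon_0^\ell$ at the origin and whose outputs have chi-square distance $o(1/n)$. The total variation distance between the laws of the two samples of size $n$ then tends to zero. No estimate can be within $\varepsilon_0^\ell$ with probability $3/4$ under both, so $\varepsilon^*(n,d)\ge\varepsilon_0^\ell$ for large $d$.

In case (a), take $\ell=1$ and $t_1=(1+\eta)^3t_0$. Then (12) holds for large $d$. Let $\varepsilon_0\to M(t_1)$ and then $\eta\to0$.

In case (b), take $\ell=\lceil(1+\eta)^3t/t_1\rceil$ and $\varepsilon_0=M(t_1)/2$. By (3),

$$\limsup\frac{-\log\varepsilon^*(n,d)}t\le(1+\eta)^3\,\frac{t_1+\log(18+8t_1)}{t_1}.$$

Let $t_1\to\infty$ and $\eta\to0$. Q.E.D.

Put $\kappa=(4/\beta)^{2/3}$. The Appendix shows that $3.66<\kappa<3.85$.

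**Corollary 1:** Assume (A). For every fixed $\varepsilon\in(0,1/2)$,

$$\lim_{d\to\infty}\frac{\log n^*(d,\varepsilon)}{d^{1/3}}=\kappa\,\chi^{-1/3}\big[M^{-1}(\varepsilon)\big]^{2/3},\tag{13}$$

where the right side is zero if $\chi=\infty$. If (B) holds and $\chi<\infty$, then

$$\log n^*(d,\varepsilon)\sim\kappa\,(d/\chi)^{1/3}\log^{2/3}(1/\varepsilon)\tag{14}$$

as $\varepsilon\to0$ with $\log(1/\varepsilon)=o(d)$.

Proof: The error $\varepsilon^*(n,d)$ is nonincreasing in $n$. For $\chi<\infty$, apply Theorem 1 with $\log n$ asymptotic to $1\pm\eta$ times the asserted value, and use Lemma 2.

For $\chi=\infty$, take $N=\eta d^{1/3}$ and $\gamma=s=\varepsilon/3$. The number $\chi'$ may be as large as we please, so Lemma 3 makes $\omega(a,N)<\varepsilon/3$ for large $d$. Lemmas 6 and 7 then give $\limsup d^{-1/3}\log n^*\le\eta$. Q.E.D.

**Practical Considerations:** The estimate requires two functions of one variable. One is an exact or approximate inverse $u_0$, for which the sequences of [1] may be used when they are bounded. The other is the function $\psi$, which nearly minimizes a variance under linear constraints. The two extreme values in (6) are found by optimizing a linear function over a simplex under one convex quadratic constraint. We close with the value of $\chi$ for some common noises.

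**Example 1:** Poisson noise with mean $\lambda>0$. Only densities $\pi$ on the positive integers give $\pi*g\ll g$. They shift the mean by at least one, so $\chi^2(\pi*g\|g)\ge1/\lambda$ by the Cauchy–Schwarz inequality. The unit shift has likelihood ratio $y/\lambda$ and gives equality. Condition (B) is verified in [1]. In the range of (14),

$$\log n^*(d,\varepsilon)\sim\kappa\,(\lambda d)^{1/3}\log^{2/3}(1/\varepsilon).$$

For comparison, $C^d=e^{2\lambda d}$.

**Example 2:** Geometric noise, $g(y)=(\lambda-1)\lambda^{-y-1}$ for $y\ge0$, with $\lambda>1$. If $\pi*g\ll g$, then $\pi*g$ is carried by $\{y\ge1\}$, which has $g$-probability $1/\lambda$. So its chi-square distance is at least $\lambda-1$. The unit shift gives equality, and $\chi=\lambda-1$. Again (B) is verified in [1].

**Example 3:** Gaussian noise with variance $\sigma^2$. Here

$$1+\chi^2(\pi*g\|g)=\sum_{x,x'}\pi(x)\pi(x')e^{xx'/\sigma^2}.$$

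By convexity we may take $\pi$ symmetric, and then the exponential may be replaced by a hyperbolic cosine. Hence $\chi=\cosh(\sigma^{-2})-1$. The sequence $e^{-x^2/(4\sigma^2)}$ has a positive Fourier series, and so has a summable convolution inverse by Wiener's lemma. Thus a summable combination of integer translates of the noise density satisfies (B).

**Example 4:** Binary symbols flipped with probability $p\notin\{0,1/2,1\}$. Here $G=\mathbb Z/2\mathbb Z$, condition (B) holds, and $\chi=(1-2p)^2/[p(1-p)]$. In the range of (14),

$$\log n^*(d,\varepsilon)\sim\kappa\Big[\frac{p(1-p)}{(1-2p)^2}\,d\log^2\frac1\varepsilon\Big]^{1/3}.$$

The same expression appears in [5, Theorem 3], with different unspecified constants in the upper and lower bounds.

**Example 5:** Bounded noise, with $G=\mathbb Z$. The characteristic function is analytic, so (A) holds. Every nonzero shift moves some mass off the support, so $\chi=\infty$ and the limit (13) is zero. For $g(0)=g(1)=1/2$, one of the inverses in [1] takes only the values $\pm1$. Its product over the coordinates is an unbiased estimate bounded by one, and Lemma 7 gives $n^*(d,\varepsilon)=O(\varepsilon^{-2}\log(2d/\varepsilon))$. This noise has $C=\infty$, yet in high dimension it is far easier to remove than the noises of Examples 1 and 2, for which $C$ is finite.

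## APPENDIX

Here we locate the constant of Theorem 1.

**Lemma:** $\dfrac5{3\pi}\le\beta\le\dfrac5{3\pi}\sqrt{1.15}$. Consequently $0.53<\beta<0.57$ and $3.66<\kappa<3.85$.

Proof: Rotate $H$ onto the upper half-plane, so that $\beta=\lim_{y\to\infty}yV(iy)$. Let $D=\{\operatorname{Im}\zeta>0,\ |\zeta|>1/2\}$. The map $\zeta+1/(4\zeta)$ takes $D$ onto the upper half-plane and takes the semicircle onto $[-1,1]$.

On $D$, the function $V$ dominates the bounded harmonic function with boundary values $(1-|\zeta|^2)_+$. The Poisson formula gives

$$\beta\ge\frac1\pi\Big[2\cdot\frac34+2\int_{1/2}^1(1-x^2)\Big(1-\frac1{4x^2}\Big)dx\Big]=\frac5{3\pi}.$$

For the other bound, let $h$ be the harmonic measure in $D$ of the part of the boundary with $|\zeta|\le1$, extended by one to the small half-disc. Then $h$ is superharmonic on the upper half-plane. That part of the boundary is mapped onto $[-5/4,5/4]$, so $yh(iy)\to5/(2\pi)$. The function

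$$\tilde V(\zeta)=2\int_1^\infty h(s\zeta)s^{-3}ds$$

is nonnegative and superharmonic, and $y\tilde V(iy)\to5/(3\pi)$. A change of variable shows that

$$1-\tilde V(re^{i\theta})\le r^2I(\theta),\qquad I(\theta)=2\int_{1/2}^\infty\big[1-h(se^{i\theta})\big]s^{-3}ds .$$

Comparison of boundary values gives, for $s\ge1/2$,

$$1-h(se^{i\theta})=\frac2\pi\operatorname{Im}\Big[\operatorname{artanh}(se^{i\theta})-\operatorname{artanh}\frac{e^{i\theta}}{4s}\Big].$$

Integrating by parts and then expanding, we find

$$I(\theta)=\cos2\theta+\frac2\pi\operatorname{Im}\Big[2e^{i\theta}-8e^{-i\theta}+(16e^{-2i\theta}-e^{2i\theta})\operatorname{artanh}\frac{e^{i\theta}}2\Big]$$

$$=\cos2\theta+\frac8\pi\Big[\frac23\sin\theta-\sum_{j=3,5,\dots}\frac{2^{2-j}}{j^2-4}\sin j\theta\Big].$$

The terms with $j\ge5$ contribute less than $0.018$. With $x=\sin\theta\in[0,1]$, it follows that

$$I(\theta)\le1.018+0.934x-2x^2+1.019x^3<1.15 .$$

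Thus $\tilde V(\zeta/\sqrt{1.15})$ is a superharmonic majorant of $(1-|\zeta|^2)_+$, and so it dominates $V$. This gives the upper bound. Q.E.D.
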